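\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}\;|\;{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\YY}{\mathcal Y}
\newcommand{\WW}{\mathcal W}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{notation}[theorem]{Notation}
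\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\title{A completeness theorem for the proximal calculus\\ of structured problems and $L$-infimal convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a proximal step on a structured convex function can be carried out exactly by finitely many proximal steps on its constituents. The structure is an arbitrary convex coupling, and the algorithm is an arbitrary adaptive procedure. For constituents on spaces of dimension at least two there is a dichotomy. Either one evaluation per constituent suffices and the formula is that of a proximal comixture, up to rescalings, translations and a fixed term, or no algorithm converges even superlinearly. If a rule exists for every step size, then the constituents act on mutually orthogonal subspaces through tight frames. We also characterize the exact resolvent rules for linearly coupled monotone operators, the exact rules for $L$-infimal convolutions, and nonlinear chain rules.
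\end{abstract}

\section{Introduction}

Primal-dual splitting methods, such as that of \cite{CP12}, rest on the premise that the proximity operator of a composite function cannot be computed from those of its constituents. A recent example is the work of V\~u and V\~u \cite{VV} on the $L$-infimal convolution and the infimal postcomposition,
\begin{equation}
g\,\square_L\,k\colon x\mapsto\inf_y\big(g(y)+k(x-Ly)\big),
\qquad
W\triangleright\ell\colon x\mapsto\inf_{Wu=x}\ell(u).
\end{equation}
They minimize sums of terms $(g\,\square_O\,(W\triangleright\ell))(L\cdot-r)$ by a method designed to avoid the proximity operators of these terms, and they note that closed forms are available in special cases.

The special cases known for general functions are few. They include separable sums, isotropic quadratic perturbations and Moreau envelopes \cite[Chapter~24]{BC}, compositions $g\circ L$ with $LL^*=\mu\Id$ \cite[Proposition~11]{CP07}, and spectral functions \cite{Lewis}. The proximal average \cite{BGLW} and the proximal compositions, mixtures and comixtures \cite{Comb,CC} also have explicit proximity operators, by construction. This paper asks whether the list is complete. We consider the following setting.

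\begin{problem}\label{p:min}
Let $\HH$ and $(\YY_i)_{1\leq i\leq m}$ be nonzero real Hilbert spaces, set $\YY=\bigoplus_{i=1}^m\YY_i$, and let $\Psi\in\Gamma_0(\HH\oplus\YY)$ be a known function. Given $g_i\in\Gamma_0(\YY_i)$, $1\leq i\leq m$, let $F$ be the lower semicontinuous envelope of
\begin{equation}\label{e:F}
x\mapsto\inf_{y\in\YY}\Big(\Psi(x,y)+\sum_{i=1}^mg_i(y_i)\Big).
\end{equation}
For $z\in\HH$, the problem is to
\begin{equation}\label{e:min}
\underset{x\in\HH,\;y\in\YY}{\text{minimize}}\;\;\frac12\|x-z\|^2+\Psi(x,y)+\sum_{i=1}^mg_i(y_i).
\end{equation}
The optimal value is the Moreau envelope of $F$ at $z$, and a solution $(x,y)$ satisfies $x=\prox_Fz$.
\end{problem}

Sums, linear compositions, infimal postcompositions and $L$-infimal convolutions of the $g_i$ and of known functions all lead to the form \eqref{e:F}, provided that each $g_i$ occurs once. The counterpart for operators covers sums, parallel sums and parallel compositions.

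\begin{problem}\label{p:inc}
Let $B$ be a known maximally monotone operator on $\HH\oplus\YY$, let $A_i\colon\YY_i\to2^{\YY_i}$ be maximally monotone, $1\leq i\leq m$, and let $z\in\HH$. The problem is to find $(x,y)\in\HH\oplus\YY$ such that
\begin{equation}\label{e:inc}
(\exists\,a\in A_1y_1\times\cdots\times A_my_m)\quad(z-x,-a)\in B(x,y).
\end{equation}
\end{problem}

The earlier negative results that we know concern formulas of a prescribed shape. Yu \cite{Yu} determined the functions $f$ such that $\prox_{f+g}=\prox_f\circ\prox_g$ for every $g$. Adly, Bourdin and Caubet \cite[Appendix~A]{ABC} excluded a class of formulas for $\prox_{f+g}$ made of linear combinations and compositions. Here the algorithm may choose points and step sizes adaptively, read values and derivatives, process them in any way, and decide when to stop. We prove the following.
\begin{enumerate}
\item If $B$ is affine, the point $x$ in \eqref{e:inc} is finitely computable if and only if the relevant part of the resolvent of $B$ is block triangular with scalar diagonal blocks (Theorem~\ref{t:affine}). This settles the case of $L$-infimal convolutions (Corollary~\ref{c:ex}).
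\item For arbitrary $\Psi$ and $\dim\YY_i\geq2$, the solution or the value of \eqref{e:min} is finitely computable only for operations of proximal comixture type. For all other operations no algorithm approaches the solution superlinearly (Theorem~\ref{t:main}).
\item An operation with such a rule for every step size produces a separable sum, in which no two of the $g_i$ interact (Theorem~\ref{t:all}).
\item A finite rule for a nonlinear composition $g\circ\Phi$ forces $\Phi$ to be locally a Riemannian submersion, up to scale, on its regular part (Theorem~\ref{t:chain}).
\end{enumerate}
Section~\ref{s:2} fixes the notation and the model of computation. Section~\ref{s:3} treats Problem~\ref{p:inc} and proves the lower bound on which everything rests. Section~\ref{s:4} treats Problem~\ref{p:min}.

\section{Notations and Background}\label{s:2}

We follow \cite{BC}. The class of proper lower semicontinuous convex functions on $\HH$ is $\Gamma_0(\HH)$, the resolvent of $B$ is $J_B=(\Id+B)^{-1}$, and $\iota_C$, $N_C$, $P_C$ are the indicator function, the normal cone and the projector of a closed convex set $C$. The Moreau envelope of index $\gamma>0$ is
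\[
e_\gamma f\colon z\mapsto\inf_x\big(f(x)+\|x-z\|^2/(2\gamma)\big).
\]
It determines $f\in\Gamma_0(\HH)$, and its gradient $\gamma^{-1}(\Id-\prox_{\gamma f})$ is $\gamma^{-1}$-Lipschitzian. The closed ball with center $c$ and radius $r$ is $\mathbb B(c;r)$. Each $\YY_i$ is regarded as a subspace of $\YY$. Linear operators are bounded.

Our lower bounds use only well-conditioned data.

\begin{definition}
A \emph{test function} is a differentiable function $g_i\colon\YY_i\to\RR$ such that $\nabla g_i-\Id$ is $1/2$-Lipschitzian. A \emph{test tuple} is a family $(g_i)_{1\leq i\leq m}$ of test functions.
\end{definition}

Test functions are strongly convex. For a test tuple we take $A_i=\nabla g_i$. Problem~\ref{p:inc} then has a unique solution, and it coincides with Problem~\ref{p:min} when $B=\partial\Psi$.

\begin{definition}\label{d:algo}
\leavevmode
\begin{enumerate}
\item A \emph{query} is a triple $(i,\lambda,u)$ with $\lambda\in[0,1]$ and $u\in\YY_i$. Its \emph{answer point} is the unique $q$ such that
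\begin{equation}\label{e:query}
(1-\lambda)q+\lambda\nabla g_i(q)=u.
\end{equation}
The \emph{answer} consists of $q$ and the germ of $g_i$ at $q$. It therefore includes the value and all existing derivatives of $g_i$ at $q$.
\item An \emph{algorithm} is any rule which, knowing $B$, $z$ and the first $N$ answers, produces an estimate $\xi_N$ and the next query.
\item A quantity $\xi$ attached to the problem is \emph{finitely computable} if, for every $z$, there is an algorithm which stops and returns $\xi$ on every test tuple. The number of queries may depend on the tuple.
\item It is \emph{superlinearly computable} if, for every $z$, there is an algorithm such that $\|\xi_N-\xi\|^{1/N}\to0$ on every test tuple.
\end{enumerate}
\end{definition}

For $0<\lambda<1$, \eqref{e:query} means $q=\prox_{\gamma g_i}(u/(1-\lambda))$ with $\gamma=\lambda/(1-\lambda)$, so all step sizes are available. The cases $\lambda=0$ and $\lambda=1$ evaluate $\nabla g_i$ and $\nabla g_i^*$. An algorithm that has stopped is continued by repeating its output and a fixed query. Hence finite computability implies superlinear computability.

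\begin{notation}
We write $J_B(z,w)=(X(z,w),Y(z,w))\in\HH\oplus\YY$ and $Y=(Y_i)_{1\leq i\leq m}$. When $z$ is fixed we write $Xw$ and $Yw$. By the definition of the resolvent,
\begin{equation}\label{e:minty}
(z-x,-a)\in B(x,y)\quad\Longleftrightarrow\quad(x,y)=J_B(z,y-a).
\end{equation}
\end{notation}

\begin{lemma}[Rademacher's theorem, {\cite[Chapter~6]{BL}}]
A Lipschitzian map from an open subset of $\RR^p$ to a Hilbert space is Fr\'echet differentiable almost everywhere.
\end{lemma}

The next fact is also classical.

\begin{lemma}\label{l:rigid}
Let $\WW$ be a subspace of $\YY$ with $2\leq\dim\WW<+\infty$, let $\Omega\subset\WW$ be open and connected, and let $T\colon\Omega\to\YY$ be Lipschitzian. Suppose that, for almost every $w$, the derivative $T'(w)$ is $h\mapsto\lambda(w)h$ with $\lambda(w)\in\RR$. Then $T\colon w\mapsto\lambda w+c$ for some constants $\lambda$ and $c$.
\end{lemma}

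\begin{proof}
In orthonormal coordinates of $\WW$ and for $k\neq l$, we have $\partial_l\lambda=\partial_l\partial_kT_k=\partial_k\partial_lT_k=0$ in the sense of distributions. So $\lambda$ is constant, and $T-\lambda\Id$ has derivative zero almost everywhere.
\end{proof}

\section{Algorithm and limits of convergence}\label{s:3}

We first describe the algorithm that turns out to be the only exact one needed for linear couplings. Suppose that the graph of $B$ is an affine subspace. Then $J_B=D+d$, where $D=(D_{ij})_{0\leq i,j\leq m}$ is linear and firmly nonexpansive, $d=(d_i)_{0\leq i\leq m}$, and the index $0$ refers to $\HH$. For $j\geq1$ and $i\neq j$, draw an arrow $j\to i$ if $D_{ij}\neq0$. Let $R$ be the set of all $j\geq1$ from which a directed path leads to $0$. Consider the condition
\begin{equation}\label{e:acyclic}
\begin{cases}
R\text{ contains no directed cycle},\\
(\forall i\in R)(\exists\,\lambda_i\in\RR)\quad D_{ii}=\lambda_i\Id.
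\end{cases}
\end{equation}
Every $i\in R$ has an arrow $i\to k$. Under \eqref{e:acyclic}, firm nonexpansiveness gives $\|D_{ki}h\|^2+\lambda_i^2\|h\|^2\leq\lambda_i\|h\|^2$, and hence $0<\lambda_i<1$.

\begin{algorithm}\label{a:1}
Suppose that \eqref{e:acyclic} holds. Order $R$ so that $j$ precedes $i$ whenever $j\to i$, set $\gamma_i=\lambda_i/(1-\lambda_i)$, and compute
\begin{equation}
\begin{array}{l}
\text{For }i\in R,\text{ in this order}\\
\left\lfloor
\begin{array}{l}
u_i=D_{i0}z+d_i+\sum_{j\to i}D_{ij}w_j\\
y_i=J_{\gamma_iA_i}\big(u_i/(1-\lambda_i)\big)\\
w_i=(y_i-u_i)/\lambda_i
\end{array}\right.\\[6mm]
x=D_{00}z+d_0+\sum_{j\to0}D_{0j}w_j.
\end{array}
\end{equation}
\end{algorithm}

The obstruction to exact computation does not require $B$ to be affine. A \emph{slice} is an affine subspace $\Sigma=\overline w+\WW$ of $\YY$, where $\WW=\bigoplus_{i\in I}\WW_i$, $\varnothing\neq I\subset\{1,\ldots,m\}$, and each $\WW_i$ is a nonzero finite-dimensional subspace of $\YY_i$. Fix $z$. A point $w\in\Sigma$ is \emph{implicit} if $J_B(z,\cdot)|_\Sigma$ is differentiable at $w$ and, for every $i\in I$, the derivative of $Y_i|_\Sigma$ at $w$ is not a real multiple of $\pi_i\colon\WW\to\YY_i\colon h\mapsto h_i$. Slices carry their Lebesgue measure.

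\begin{theorem}\label{t:lower}
Let $B$ be maximally monotone, let $z\in\HH$, let $\Sigma$ be a slice, and let $\Pi$ be either $X(z,\cdot)$ or $J_B(z,\cdot)$. Let $E_0\subset\Sigma$ be a set of positive measure consisting of implicit points at which $\Pi|_\Sigma$ has a nonzero derivative, and let $\varepsilon>0$. Then there exist $\rho>0$, $w^0\in\Sigma$, a set $E\subset E_0\cap\mathbb B(w^0;\varepsilon)$ of positive measure, and test tuples $(g_i^w)_{1\leq i\leq m}$, $w\in E$, such that the following hold.
\begin{enumerate}
\item $\nabla g_i^w(Y_iw)=Y_iw-w_i$ for every $i$. Hence the solution to \eqref{e:inc} is $J_B(z,w)$.
\item $\nabla g_i^w-\Id$ is $1/4$-Lipschitzian, and $g_i^w=\frac12\|\cdot-w_i^0\|^2$ outside $\mathbb B(Y_iw^0;\varepsilon)$.
\item For every algorithm and almost every $w\in E$, the run on $(g^w_i)_{1\leq i\leq m}$ satisfies
\[
\liminf_{N\to\infty}\|\xi_N-\Pi w\|^{1/N}\geq\rho,
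\]
and no query with index $i\in I$ has the answer point $Y_iw$.
\end{enumerate}
\end{theorem}

\begin{proof}
We hide the digits of $w$ in nested balls around $Yw$, and show that a query uncovers only a bounded number of digits on average.

Let $\varphi$ be a smooth radial function on $\YY_i$ equal to $1$ on $\mathbb B(0;1/2)$ and to $0$ outside $\mathbb B(0;1)$. There is $c_0\geq1$ such that, for every $a$, the gradient and the Hessian of $u\mapsto\scal{a}{u}\varphi(u)$ are bounded in norm by $c_0\|a\|$. Set $K=4c_0$, $p=\dim\WW$ and $G=J_B(z,\cdot)|_\Sigma$.

\medskip\noindent\emph{Step 1: a set on which $G$ is almost affine.}
For $\kappa\in\{1,1/2,1/3,\ldots\}$, fix an integer
\begin{equation}\label{e:b}
b=b(\kappa)\geq16\,p^{p/2}\big(2+(4K+1)/\kappa\big).
\end{equation}
For a derivative $\Delta$ of $G$, let $\Delta_i$ and $\Delta_\Pi$ be its components corresponding to $Y_i$ and $\Pi$. The derivatives of $G$ lie in a separable space. Choose a countable dense subset $\mathcal D_\kappa$ of those that satisfy
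\begin{equation}\label{e:kappa}
\|\Delta_\Pi\|\geq\kappa\quad\text{and}\quad(\forall i\in I)(\forall\lambda\in\RR)\;\;\|\Delta_i-\lambda\pi_i\|\geq\kappa.
\end{equation}
Every $w\in E_0$ satisfies, for some $\kappa$, some $\Delta\in\mathcal D_\kappa$ and some integer $k\geq1$,
\begin{equation}\label{e:affine}
(\forall w'\in\Sigma\cap\mathbb B(w;1/k))\quad\|Gw'-Gw-\Delta(w'-w)\|\leq\|w'-w\|/b.
\end{equation}
For each of the countably many triples $(\kappa,\Delta,k)$, condition \eqref{e:affine} defines a closed set. One of these sets meets $E_0$ in a set $E_1$ of positive measure, and we fix the corresponding triple. Choose a half-open cube $Q\subset\Sigma$ of diameter $\delta_0\leq\min\{1/k,\varepsilon/K\}$ such that $E=E_1\cap Q$ has positive measure.

\medskip\noindent\emph{Step 2: the functions.}
Divide $Q$ into $b^p$ equal half-open cubes, its \emph{children}, and repeat. Cubes of level $n$ have diameter $\delta_n=\delta_0b^{-n}$. For $w\in Q$, let $w^n$ be the center of the cube of level $n$ containing $w$, and define
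\begin{equation}\label{e:hard}
g_i^w(y)=\frac12\|y-w_i^0\|^2-\sum_{n\in\NN}\scal{w_i^{n+1}-w_i^n}{y-Y_iw^n}\,\varphi\Big(\frac{y-Y_iw^n}{K\delta_n}\Big).
\end{equation}
For $i\notin I$ the sum vanishes, and $g_i^w$ does not depend on $w$.

The $n$th term of the sum vanishes outside $\mathbb B(Y_iw^n;K\delta_n)$ and is affine on $\mathbb B(Y_iw^n;K\delta_n/2)$. Its gradient is bounded by $c_0\delta_n$ and its Hessian by $c_0/K=1/4$. Since $Y_i$ is nonexpansive, $K\geq4$ and $b\geq4$,
\begin{equation}\label{e:nested}
\mathbb B(Y_iw^{n+1};K\delta_{n+1})\subset\mathbb B(Y_iw^n;K\delta_n/2).
\end{equation}
So at each point at most one term has a nonzero Hessian. The series and the series of gradients converge uniformly, and (ii) follows. Moreover $\|Y_iw-Y_iw^n\|\leq\delta_n<K\delta_n/2$ for every $n$, whence
\[
\nabla g_i^w(Y_iw)=Y_iw-w_i^0-\sum_{n\in\NN}(w_i^{n+1}-w_i^n)=Y_iw-w_i.
\]
Together with \eqref{e:minty}, this proves (i).

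\medskip\noindent\emph{Step 3: settling a query.}
Let $C$ be a cube of level $n$. We say that $C$ \emph{settles} the query $(i,\lambda,u)$ if $i\notin I$, or if
\begin{equation}\label{e:settle}
(\exists\,w\in C)\quad\|Y_iw-\lambda w_i-u\|>2K\delta_n.
\end{equation}
Suppose that \eqref{e:settle} holds, and let $q$ be the answer point for $g_i^w$. The map $(1-\lambda)\Id+\lambda\nabla g_i^w$ is $5/4$-Lipschitzian. It sends $q$ to $u$ and $Y_iw$ to $Y_iw-\lambda w_i$. Hence $\|q-Y_iw\|>(K+1)\delta_n$, and $q\notin\mathbb B(Y_iw^n;K\delta_n)$. By \eqref{e:hard} and \eqref{e:nested}, the functions $g_i^{w'}$, $w'\in C$, coincide outside this ball, and the ball contains every $Y_iw'$. Thus the answer is the same for all $w'\in C$, and its point differs from $Y_iw'$.

Likewise, $C$ \emph{settles} an estimate $\xi$ if $\|\Pi w-\xi\|>2K\delta_n$ for some $w\in C$. In that case
\begin{equation}\label{e:err}
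(\forall w'\in C)\quad\|\Pi w'-\xi\|\geq\delta_n.
\end{equation}

\medskip\noindent\emph{Step 4: counting.}
Fix an algorithm. We attach to each cube $C$ a counter $t(C)$ such that the first $t(C)$ answers are the same for all $w\in C$. Set $t(Q)=0$. If $t(C)=N$, then $\xi_N$ and the next query $(i,\lambda,u)$ are the same throughout $C$. A child of $C$ that settles both receives the counter $N+1$. Any other child keeps the counter $N$ and is said to \emph{stall}.

Let $C$ have level $n$. Let $w,w'\in E$ lie in children of $C$ that do not settle the query. Then $i\in I$, and \eqref{e:affine} gives
\[
\|(\Delta_i-\lambda\pi_i)(w-w')\|\leq4K\delta_{n+1}+\delta_n/b=(4K+1)\delta_{n+1}.
\]
Let $a\in\WW$ be a unit right singular vector for the largest singular value of $\Delta_i-\lambda\pi_i$. By \eqref{e:kappa}, $|\scal{a}{w-w'}|\leq(4K+1)\delta_{n+1}/\kappa$. So the children that meet $E$ and do not settle the query lie in a slab of width $(2+(4K+1)/\kappa)\delta_{n+1}$. Hyperplane sections of $C$ have volume at most $\delta_n^{p-1}$, and $C$ has volume $p^{-p/2}\delta_n^p$. By \eqref{e:b}, these children fill at most $1/16$ of $C$. The same argument, with $\Delta_\Pi$, applies to the estimate. Therefore the children that stall and meet $E$ fill at most $1/8$ of $C$.

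It follows that the points of $E$ whose cubes stall at $l$ prescribed levels fill at most a fraction $8^{-l}$ of $Q$. Those whose cubes stall at $N$ or more of the levels $1,\ldots,2N$ fill at most a fraction $2^{2N}8^{-N}=2^{-N}$. By the Borel--Cantelli lemma, for almost every $w\in E$ and all large $N$, the cube of level $2N$ containing $w$ has a counter larger than $N$.

For such $w$ the counter tends to infinity, so every query is settled at some level. For large $N$, the estimate $\xi_N$ is settled at a level $n\leq2N$, and \eqref{e:err} yields $\|\xi_N-\Pi w\|\geq\delta_0b^{-2N}$. This proves (iii) with $\rho=b^{-2}$.
\end{proof}

We can now characterize the exact resolvent rules for linear couplings.

\begin{theorem}\label{t:affine}
In Problem~\ref{p:inc}, suppose that the graph of $B$ is an affine subspace. Then the following are equivalent.
\begin{enumerate}
\item $x$ is finitely computable.
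\item $x$ is superlinearly computable.
\item Condition \eqref{e:acyclic} holds.
\end{enumerate}
In this case Algorithm~\ref{a:1} returns $x$ for all maximally monotone $(A_i)_{1\leq i\leq m}$ for which \eqref{e:inc} has a solution. It evaluates at most one resolvent of each $A_i$.
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is clear.

(ii)$\Rightarrow$(iii): Build a list of indices in $\{1,\ldots,m\}$ as follows. As long as possible, append an unlisted $i$ such that $D_{ii}$ is a multiple of $\Id$ and every $j$ with $j\to i$ is already listed. Let $I$ be the set of indices that remain. If no $j\in I$ satisfies $j\to0$, then $R$ consists of listed indices, and \eqref{e:acyclic} holds.

Otherwise $D_{0j}\neq0$ for some $j\in I$. Moreover, for every $i\in I$, either $D_{ii}$ is not a multiple of $\Id$, or $D_{ik}\neq0$ for some $k\in I\smallsetminus\{i\}$. These properties are witnessed by finitely many vectors. So there is a slice with index set $I$ on which every point is implicit and $X$ has a nonzero derivative. Theorem~\ref{t:lower} contradicts (ii).

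(iii)$\Rightarrow$(i): Let $(x,y,a)$ satisfy \eqref{e:inc} and set $w=y-a$. By \eqref{e:minty}, $(x,y)=D(z,w)+d$. For $i\in R$, row $i$ of this identity reads
\[
(1-\lambda_i)y_i+\lambda_ia_i=y_i-\lambda_iw_i=D_{i0}z+d_i+\sum_{j\to i}D_{ij}w_j,
\]
and every $j$ in the sum belongs to $R$ and precedes $i$. Since $a_i\in A_iy_i$, induction shows that Algorithm~\ref{a:1} computes $y_i$ and $w_i$. Row $0$ then gives $x$.
\end{proof}

\begin{remark}
We add a few observations.
\begin{enumerate}
\item The lower bound has the right order. For a test tuple, $w\mapsto(Y_iw-\nabla g_i(Y_iw))_{1\leq i\leq m}$ is a $1/2$-contraction whose fixed point yields the solution. So linear convergence is always attainable.
\item The family in Theorem~\ref{t:lower} does not depend on the algorithm. By Fubini's theorem, its conclusion holds almost surely for every jointly measurable randomized algorithm.
\item Chains of arrows do occur. For the skew operator $B(x,y_1,y_2)=(y_1-y_2,\,y_2-x,\,x-y_1)$, the map $z\mapsto x$ is the Douglas--Rachford operator, which was identified as a resolvent in \cite{EB}.
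\item The sufficiency of a triangular structure is familiar from frugal splitting \cite{Ryu,MBG} and from the exclusion of delay-free loops in wave digital filters \cite{Fett}. The new part of Theorem~\ref{t:affine} is its necessity for all algorithms. Hiding information in nested regions is a classical device in lower bounds \cite{NY,Sik}.
\end{enumerate}
\end{remark}

\section{Application to structured minimization problems}\label{s:4}

We now take $B=\partial\Psi$, where $\Psi$ need not be quadratic or smooth. We call $\Psi$ \emph{nondegenerate} if, for every $i$, the $\YY_i$-component is constant neither on $\dom\partial\Psi$ nor on $\ran\partial\Psi$. If this fails, then $y_i$ is either fixed or enters $\Psi$ only through a linear term. In both cases $g_i$ merely adds a constant to \eqref{e:F}, and it can be dropped. The following is our main result.

\begin{theorem}\label{t:main}
In Problem~\ref{p:min}, suppose that $\Psi$ is nondegenerate and that $\dim\YY_i\geq2$ for every $i$. Then the following are equivalent.
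\begin{enumerate}
\item The optimal value $e_1F(z)$ of \eqref{e:min} is finitely computable.
\item The solution $(x,y)$ to \eqref{e:min} is finitely computable.
\item The solution $(x,y)$ to \eqref{e:min} is superlinearly computable.
\item There exist $f_0\in\Gamma_0(\HH)$, numbers $\gamma_i>0$, linear operators $L_i\colon\HH\to\YY_i$ and vectors $r_i\in\YY_i$ such that, for all $z\in\HH$ and $y\in\YY$,
\begin{equation}\label{e:normal}
\inf_{x\in\HH}\Big(\Psi(x,y)+\frac12\|x-z\|^2\Big)=e_1f_0(z)+\sum_{i=1}^m\frac1{2\gamma_i}\|y_i-L_iz+r_i\|^2.
\end{equation}
\end{enumerate}
In this case, for all $g_i\in\Gamma_0(\YY_i)$, we have $F\in\Gamma_0(\HH)$, $y_i=\prox_{\gamma_ig_i}(L_iz-r_i)$, and
\begin{align}
e_1F(z)&=e_1f_0(z)+\sum_{i=1}^me_{\gamma_i}g_i(L_iz-r_i),\label{e:env}\\
\prox_Fz&=\prox_{f_0}z-\sum_{i=1}^m\gamma_i^{-1}L_i^*\big(\Id-\prox_{\gamma_ig_i}\big)(L_iz-r_i).\label{e:prox}
\end{align}
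\end{theorem}

\begin{proof}
Suppose that (iv) holds. Adding $\sum_ig_i(y_i)$ to \eqref{e:normal} and minimizing over $y$ gives the formula for $y_i$ and \eqref{e:env}. Since $e_1F$ is finite, $F\in\Gamma_0(\HH)$. Differentiating \eqref{e:env} gives \eqref{e:prox}. Thus (iv) implies (i) and (ii), and (ii) implies (iii). It remains to derive (iv) from either (i) or (iii).

\medskip\noindent\emph{Step 1: for every $z$, the implicit points of every slice form a null set.}
Suppose not. At an implicit point the derivative of $\Pi=J_B(z,\cdot)$ is nonzero, so Theorem~\ref{t:lower} applies. It contradicts (iii) directly.

Now consider an algorithm as in (i). By Theorem~\ref{t:lower}(iii), there are $w\in E$ and $i\in I$ such that the finitely many answer points with index $i$ lie outside some ball $\mathbb B(Y_iw;s)$. Add to $g_i^w$ the function $\eta\,\varphi((\cdot-Y_iw)/s)$. By Theorem~\ref{t:lower}(ii), we obtain a test tuple if $\eta>0$ is small. The answers and the solution are unchanged, but the optimal value increases by $\eta$. This contradicts (i).

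\medskip\noindent\emph{Step 2: one block.}
Fix $z$, $w$ and $i$. Apply Step~1 and Lemma~\ref{l:rigid} to the slices $w+\WW_i$, where $\WW_i$ is a two-dimensional subspace of $\YY_i$. Any two vectors of $\YY_i$ lie in such a subspace, so there is $\lambda_i(z,w)\in\RR$ such that
\[
(\forall h\in\YY_i)\quad Y_i(z,w+h)=Y_i(z,w)+\lambda_i(z,w)h.
\]
Since $Y_i$ is nonexpansive, $Y_i(z,w+h)-Y_i(z',w'+h)$ is bounded in $h$. Hence $\lambda_i(z,w)=\lambda_i$ is a constant.

\medskip\noindent\emph{Step 3: two blocks.}
We have $J_B=\nabla\theta$, where $\theta=\frac12\|\cdot\|^2-e_1\Psi=e_1\Psi^*$ is convex. Let $i\neq j$, let $h_i\in\YY_i$ and $h_j\in\YY_j$ be nonzero, and set $\phi(s,t)=\theta(z,w+sh_i+th_j)$. The gradient of $\phi$ is Lipschitzian, so its mixed derivatives
\[
\partial_t\partial_s\phi=\scal{h_i}{\partial_tY_i}\quad\text{and}\quad\partial_s\partial_t\phi=\scal{h_j}{\partial_sY_j}
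\]
agree almost everywhere. By Step~1, at almost every $(s,t)$ we have $\partial_tY_i=0$ or $\partial_sY_j=0$. Thus both mixed derivatives vanish, and $\partial_s\phi=\scal{h_i}{Y_i}$ does not depend on $t$. As $h_i$ and $h_j$ are arbitrary, $Y_i$ does not depend on $w_j$. Consequently $Y_i(z,w)=\lambda_iw_i+c_i(z)$ with $c_i$ nonexpansive, and
\begin{equation}\label{e:theta}
\theta(z,w)=\theta(z,0)+\sum_{i=1}^m\Big(\frac{\lambda_i}2\|w_i\|^2+\scal{c_i(z)}{w_i}\Big).
\end{equation}

\medskip\noindent\emph{Step 4: dependence on $z$.}
Let $h\in\YY_i$. By \eqref{e:theta}, $t^{-1}\theta(\cdot,0)+\scal{c_i(\cdot)}{h}$ is convex for every $t>0$. Letting $t\to+\infty$ shows that $\scal{c_i(\cdot)}{h}$ is convex. The same holds for $-h$, so $c_i$ is affine, say $c_i(z)=C_iz+d_i$. Then $X(z,w)=X(z,0)+\sum_iC_i^*w_i$, and firm nonexpansiveness of $J_B$ gives
\[
(\forall h\in\YY_i)\quad\|C_i^*h\|^2\leq\lambda_i(1-\lambda_i)\|h\|^2.
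\]
Hence $\lambda_i\in[0,1]$. If $\lambda_i=0$, then $Y_i$ is constant, and if $\lambda_i=1$, then $w_i-Y_i$ is constant. Nondegeneracy excludes both cases.

Set $\gamma_i=\lambda_i/(1-\lambda_i)$, and define $L_i$ and $r_i$ by $L_iz-r_i=c_i(z)/(1-\lambda_i)$. Completing squares in \eqref{e:theta}, we find $\beta\colon\HH\to\RR$ such that
\begin{equation}\label{e:sq}
e_1\Psi(z,w)=\beta(z)+\sum_{i=1}^m\frac{1}{2(1+\gamma_i)}\|w_i-L_iz+r_i\|^2.
\end{equation}
Let $\psi_z(y)$ be the left-hand side of \eqref{e:normal}. The minimand is coercive in $x$, uniformly for bounded $y$, so weak compactness shows that $\psi_z\in\Gamma_0(\YY)$. Since $e_1\psi_z=e_1\Psi(z,\cdot)$ and the envelope determines the function, \eqref{e:sq} yields
\[
\psi_z(y)=\beta(z)+\sum_{i=1}^m\frac1{2\gamma_i}\|y_i-L_iz+r_i\|^2.
\]
Minimizing over $y$ shows that $\beta=e_1f_0$, where $f_0$ is the lower semicontinuous envelope of $\inf_y\Psi(\cdot,y)$. As $\beta$ is finite, $f_0\in\Gamma_0(\HH)$.
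\end{proof}

In order to use $F$ as a constituent of a further construction, one needs $\prox_{\tau F}$ for every $\tau>0$. The function $\tau F$ is obtained from $\tau\Psi$ and $(\tau g_i)_{1\leq i\leq m}$. The next result shows how restrictive this requirement is.

\begin{theorem}\label{t:all}
Under the assumptions of Theorem~\ref{t:main}, suppose that its equivalent conditions hold for $\tau\Psi$, for every $\tau>0$. Then there is an orthogonal decomposition $\HH=\HH_0\oplus\cdots\oplus\HH_m$, depending only on $\Psi$, such that the following hold for all $g_i\in\Gamma_0(\YY_i)$.
\begin{enumerate}
\item $F(x_0,\ldots,x_m)=F_0(x_0)+\cdots+F_m(x_m)$, where $F_0\in\Gamma_0(\HH_0)$ is fixed and, for $i\geq1$, $F_i\in\Gamma_0(\HH_i)$ depends only on $g_i$.
\item For every $i\geq1$ and $\tau>0$,
\[
\prox_{\tau F_i}=T+(\tau/\gamma)\,L^*\prox_{\gamma g_i}(L\cdot-r)\quad\text{with}\quad LL^*=\mu\Id.
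\]
Here the affine map $T$, the linear operator $L\colon\HH_i\to\YY_i$, the vector $r$, and the numbers $\gamma>0$ and $\mu\geq0$ depend only on $\Psi$, $i$ and $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write \eqref{e:normal} for $\tau\Psi$ and divide by $\tau$. With $f_0$ as in the previous proof and $\beta_\tau=e_\tau f_0$, we obtain
\begin{equation}\label{e:normaltau}
\inf_{x\in\HH}\Big(\Psi(x,y)+\frac1{2\tau}\|x-z\|^2\Big)=\beta_\tau(z)+\sum_{i=1}^m\frac1{2\gamma_{i,\tau}}\|y_i-L_{i,\tau}z+r_{i,\tau}\|^2.
\end{equation}
Set $L_\tau=(L_{i,\tau})_i$, $r_\tau=(r_{i,\tau})_i$ and $\Lambda_\tau=\bigoplus_i\gamma_{i,\tau}\Id$. Let $v\in\YY$. By \eqref{e:normaltau}, the unique minimizer of $\Psi(x,y)+\scal{v}{y}+\|x-z\|^2/(2\tau)$ is
\[
y=L_\tau z-r_\tau-\Lambda_\tau v,\qquad x=z-\tau p,\qquad\text{where }\;p=\nabla\beta_\tau(z)+L_\tau^*v.
\]
It satisfies $(p,-v)\in\partial\Psi(x,y)$. Hence the same pair is the minimizer for the step size $\sigma>0$ at the point $z'=z-(\tau-\sigma)p$. This gives
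\begin{equation}\label{e:two}
L_\tau z-r_\tau-\Lambda_\tau v=L_\sigma z'-r_\sigma-\Lambda_\sigma v
\quad\text{and}\quad
p=\nabla\beta_\sigma(z')+L_\sigma^*v.
\end{equation}
The first identity is affine in $v$. Comparing coefficients yields
\begin{equation}\label{e:res}
(\tau-\sigma)L_\sigma L_\tau^*=\Lambda_\tau-\Lambda_\sigma,\qquad
(\tau-\sigma)L_\sigma\nabla\beta_\tau(z)=(L_\sigma-L_\tau)z+r_\tau-r_\sigma.
\end{equation}
Subtract from the second identity in \eqref{e:two} its instance $v=0$. Since $\nabla\beta_\sigma$ is $\sigma^{-1}$-Lipschitzian, we get $\|L_\sigma-L_\tau\|\leq\sigma^{-1}|\tau-\sigma|\,\|L_\tau\|$. So $L_\sigma\to L_\tau$ as $\sigma\to\tau$. By \eqref{e:res} and this continuity, for all $\sigma$ and $\tau$, the operator $L_{i,\sigma}L_{j,\tau}^*$ is zero if $i\neq j$ and a multiple of $\Id$ if $i=j$.

For $i\geq1$, let $\HH_i$ be the closed span of $\bigcup_{\sigma>0}\ran L_{i,\sigma}^*$. These subspaces are mutually orthogonal. Let $\HH_0$ be the orthogonal complement of their sum, and write $z=z_0+\cdots+z_m$ accordingly. Fix $\tau$ and $i\geq1$. By \eqref{e:res}, $\scal{h}{\nabla\beta_\tau(z)}$ is an affine function of $z_i$ alone whenever $h\in\ran L_{i,\sigma}^*$ and $\sigma\neq\tau$. Such vectors span a dense subspace of $\HH_i$. Therefore $P_{\HH_i}\nabla\beta_\tau(z)$ is an affine function of $z_i$ alone. By integration and \eqref{e:normaltau},
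\[
e_\tau F(z)=\beta_\tau(z_0)+\sum_{i=1}^m\Big(\beta_\tau(z_i)-\beta_\tau(0)+e_{\gamma_{i,\tau}}g_i(L_{i,\tau}z_i-r_{i,\tau})\Big).
\]
Since $F^*=(e_\tau F)^*-\frac\tau2\|\cdot\|^2$ and conjugation preserves separability, (i) follows. Differentiating with respect to $z_i$ gives (ii).
\end{proof}

We return to the classical operations and to those of \cite{VV}. Here only the point $\prox_Fz$ is requested.

\begin{corollary}\label{c:ex}
In each of the following cases, $\prox_Fz$ is finitely computable if the stated condition holds, and it is not superlinearly computable otherwise.
\begin{enumerate}
\item $F(x)=\inf\menge{\sum_ig_i(y_i)}{\sum_iO_iy_i=Lx-r}$, where $L\colon\HH\to\GG$ is linear and surjective and the linear operators $O_i\colon\YY_i\to\GG$ are nonzero. With $G=(LL^*)^{-1}$, the condition is
\[
O_i^*GO_i=\mu_i\Id\;\text{ for some }\mu_i>0,\qquad O_i^*GO_j=0\;\text{ for }i\neq j.
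\]
This covers $(O\triangleright g)(L\cdot-r)$ for $m=1$ and $(g\,\square_O\,(W\triangleright\ell))(L\cdot-r)$ for $m=2$.
\item $F=\sum_ig_i\circ L_i$, where the linear operators $L_i$ are nonzero. The condition is that $L_iL_i^*=\mu_i\Id$ for some $\mu_i>0$, and $L_iL_j^*=0$ for $i\neq j$.
\item $F=f+g_1$, where $f\in\Gamma_0(\HH)$ is known and $\dim\HH\geq2$. The condition is that $\dom f$ is a singleton, or that $f-\frac\mu2\|\cdot\|^2$ is affine for some $\mu\geq0$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i)\&(ii): Here $\Psi$ is the indicator function of a closed affine subspace, so $D$ is self-adjoint. Write $D_{\YY\YY}=(D_{ij})_{i,j\geq1}$ and $D_{\YY0}=(D_{i0})_{i\geq1}$.

In (i), set $O\colon y\mapsto\sum_iO_iy_i$. The left-hand side of \eqref{e:normal} equals $\frac12\|G^{1/2}(Oy+r-Lz)\|^2$. Hence $D_{\YY\YY}=(\Id+M)^{-1}$ and $D_{\YY0}=(\Id+M)^{-1}Z$, where $M=O^*GO$ and $Z=O^*GL$. In (ii), set $Z=(L_i)_i$ and $M=ZZ^*$. Then $D_{\YY\YY}=\Id-(\Id+M)^{-1}$ and $D_{\YY0}=(\Id+M)^{-1}Z$. In both cases every block row of $Z$ is nonzero, and the stated condition says that $M$ is block diagonal with scalar blocks. This implies \eqref{e:acyclic}.

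Conversely, suppose that \eqref{e:acyclic} holds. By self-adjointness, an arrow between $i\in R$ and an index $j\geq1$ would create a cycle in $R$. So $(\Id+M)^{-1}$ commutes with the projector onto $\bigoplus_{j\notin R}\YY_j$. Since $D_{j0}=D_{0j}^*=0$ for $j\notin R$, the corresponding rows of $Z$ vanish. Hence $R=\{1,\ldots,m\}$, and $M$ has the required form. Theorem~\ref{t:affine} completes the proof.

(iii): Take $\Psi(x,y)=f(x)+\iota_{\{0\}}(x-y)$, so that $y=x$ at the solution. If $\dom f$ is a singleton, there is nothing to compute. Otherwise $\Psi$ is nondegenerate, and the left-hand side of \eqref{e:normal} is $f(y)+\frac12\|y-z\|^2$. Apply Theorem~\ref{t:main}.
\end{proof}

The rule for spectral functions is not covered by Theorem~\ref{t:main}, because a nonlinear composition $g\circ\Phi$ is convex only for some $g$. The localization in Theorem~\ref{t:lower}(ii) allows us to treat this situation too.

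\begin{problem}\label{p:chain}
Let $\HH$ and $\GG$ be finite-dimensional with $\dim\GG\geq2$, let $\Phi\colon\HH\to\GG$, and set $\Phi_v=\scal{v}{\Phi(\cdot)}$. Suppose that $S=\ran\Phi$ is closed and convex with nonempty interior, and that the closed convex cone $V=\menge{v\in\GG}{\Phi_v\text{ is convex}}$ has nonempty interior. Call $g\in\Gamma_0(\GG)$ \emph{admissible} if $\dom g\subset S$ and $g\circ\Phi$ is convex. The problem is to compute $\prox_{g\circ\Phi}z$. We say that $\Phi$ has a \emph{chain rule} if, for every $z$, some algorithm does so for every admissible $g$ after finitely many evaluations of operators $\prox_{\gamma g}$.
\end{problem}

The assumption on $V$ makes $\Phi$ locally Lipschitzian. Its \emph{regular part} is the open set $U=\Phi^{-1}(\inte S)$.

\begin{theorem}\label{t:chain}
In Problem~\ref{p:chain}, the following hold.
\begin{enumerate}
\item If $\Phi$ has a chain rule, then $\Phi$ is continuously differentiable on $U$, and there is a locally constant function $\gamma$ on $U$ such that $\Phi'(z)\Phi'(z)^*=\gamma(z)\Id$.
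\item Suppose that $U$ is connected and that $\HH\smallsetminus U$ is a null set. Then $\Phi$ has a chain rule if and only if there is $\gamma>0$ such that
\begin{equation}\label{e:subm}
(\forall z\in\HH)(\forall y\in S)\quad\gamma\,\dist^2\big(z,\Phi^{-1}(y)\big)=\|\Phi z-y\|^2.
\end{equation}
In this case $\prox_{g\circ\Phi}z$ is the point of $\Phi^{-1}(\prox_{\gamma g}\Phi z)$ nearest to $z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $C=\menge{(x,y)}{(\forall v\in V)\;\Phi_v(x)\leq\scal{v}{y}}$, which is closed and convex. We use Section~\ref{s:3} with $m=1$ and $B=N_C$. For $v\in\inte V$,
\begin{equation}\label{e:NC}
(p,-v)\in N_C(x,y)\quad\Longleftrightarrow\quad y=\Phi x\;\text{ and }\;p\in\partial\Phi_v(x).
\end{equation}
Indeed, testing the left-hand side with $(x,\Phi x)\in C$ gives $\scal{v}{y-\Phi x}\leq0$. Since $\scal{\cdot}{y-\Phi x}\geq0$ on $V$, this forces $y=\Phi x$. Testing with $(x',\Phi x')$ then gives $p\in\partial\Phi_v(x)$. The converse follows from the definition of $C$.

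Fix $z$ and consider the open set $\Omega=\menge{w}{Yw\in\inte S,\;Yw-w\in\inte V}$. We claim that the derivative of $Y$ is a multiple of $\Id$ almost everywhere on $\Omega$. Otherwise there is a compact set $E_0\subset\Omega$ of positive measure consisting of implicit points. Choose $\varepsilon>0$ such that $\mathbb B(Yw;4\varepsilon)\subset S$ and $\mathbb B(Yw-w;4\varepsilon)\subset V$ for every $w\in E_0$, and apply Theorem~\ref{t:lower} with $\Pi=J_B(z,\cdot)$. Let $\mathcal O\subset S$ be the open ball with center $Yw^0$ and radius $2\varepsilon$, and set
\[
q=\tfrac12\|\cdot-w^0\|^2,\qquad\widetilde q=\tfrac12\|P_V(\cdot-w^0)\|^2,\qquad\widetilde g^w=\widetilde q+g^w-q,\qquad\widehat g^w=\widetilde g^w+\iota_S.
\]
By Theorem~\ref{t:lower}(ii), $\|\nabla g^w-\nabla q\|\leq\varepsilon$, so $\nabla q$ and $\nabla g^w$ map $\mathcal O$ into $V$. Hence $\widetilde g^w=g^w$ on $\mathcal O$, while $\widetilde g^w=\widetilde q$ outside $\mathbb B(Yw^0;\varepsilon)$. The function $\widetilde q$ is convex with gradient $P_V(\cdot-w^0)$. So $\widetilde g^w$ is locally convex, hence convex, and its gradients lie in $V$. Thus $\widetilde g^w\circ\Phi$ is a supremum of convex functions, and $\widehat g^w$ is admissible.

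For $w\in E$, the vector $v=Yw-w$ equals $\nabla\widetilde g^w(Yw)$. By \eqref{e:NC}, $Yw=\Phi(Xw)$ and $z-Xw\in\partial\Phi_v(Xw)\subset\partial(\widehat g^w\circ\Phi)(Xw)$. So $Xw=\prox_{\widehat g^w\circ\Phi}z$. Moreover, by local optimality,
\[
\prox_{\gamma\widehat g^w}u=
\begin{cases}
\prox_{\gamma g^w}u,&\text{if }\prox_{\gamma g^w}u\in\mathcal O,\\
\prox_{\gamma(\widetilde q+\iota_S)}u,&\text{otherwise}.
\end{cases}
\]
A chain rule would therefore compute $\Pi w$ from finitely many queries to $g^w$, for every $w\in E$. This contradicts Theorem~\ref{t:lower}(iii) and proves the claim. By Lemma~\ref{l:rigid}, $Y$ has the form $w\mapsto\lambda w+c$ on each component of $\Omega$.

Now let $z$ range over a small open ball $\mathcal N$ whose closure lies in $U$, and set $x(v)=\prox_{\Phi_v}z$ for $v\in V$. Since $\Phi$ is locally Lipschitzian, $\|x(v)-z\|=O(\|v\|)$ uniformly in $z\in\mathcal N$. The subgradient inequalities give $\|x(v)-x(v')\|^2\leq\scal{v'-v}{\Phi x(v)-\Phi x(v')}$, so $x(\cdot)$ is continuous. Choose $s>0$ such that $\Phi x(v)\in\inte S$ for all $z\in\mathcal N$ and all $v$ in $V_s=\menge{v\in\inte V}{\|v\|<s}$.

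By \eqref{e:NC}, $w(v)=\Phi x(v)-v$ satisfies $Yw(v)=\Phi x(v)$. So $w(V_s)$ is a connected subset of $\Omega$, and $(1-\lambda)\Phi x(v)+\lambda v=c$ on $V_s$. Clearly $\lambda\neq1$. Letting $v\to0$ identifies the constant, and we get $\Phi x(v)=\Phi z-\gamma(z)v$ for some $\gamma(z)\in\RR$. The vector $\Phi x(v)$ is a supergradient of the concave function $v\mapsto e_1\Phi_v(z)$, which tends to $0$ with $v$. Hence
\begin{equation}\label{e:chi}
(\forall z\in\mathcal N)(\forall v\in V_s)\quad e_1\Phi_v(z)=\Phi_v(z)-\tfrac12\gamma(z)\|v\|^2.
\end{equation}
Comparing $v$ with $v/2$ expresses $\gamma$ and $\Phi_v$ as linear combinations of Moreau envelopes. Thus $\gamma$ and $\Phi$ have Lipschitzian derivatives on $\mathcal N$. Furthermore,
\[
\|\nabla e_1\Phi_v(z)\|^2=\|z-x(v)\|^2=2\big(e_1\Phi_v(z)-\scal{v}{\Phi x(v)}\big)=\gamma(z)\|v\|^2.
\]
Inserting \eqref{e:chi} and replacing $v$ by $tv$, we obtain
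\[
(\forall t\in\left]0,1\right])(\forall v\in V_s)\quad\big\|\Phi'(z)^*v-\tfrac t2\|v\|^2\nabla\gamma(z)\big\|^2=\gamma(z)\|v\|^2.
\]
The coefficient of $t^2$ gives $\nabla\gamma(z)=0$. Since $V_s$ is open, the constant term gives $\Phi'(z)\Phi'(z)^*=\gamma(z)\Id$.

(ii): Suppose that $\Phi$ has a chain rule. By (i), $\gamma$ is constant on $U$, and $\gamma>0$ because $\Phi(U)=\inte S$. Since $\|\Phi'\|=\sqrt\gamma$ almost everywhere, $\Phi$ is $\sqrt\gamma$-Lipschitzian. This is the inequality $\geq$ in \eqref{e:subm}.

For $z\in U$ and $y\in\inte S$, solve $\dot x=\gamma^{-1}\Phi'(x)^*(y-\Phi z)$ with $x(0)=z$. The trajectory has speed $\|y-\Phi z\|/\sqrt\gamma$ and satisfies $\Phi x(t)=\Phi z+t(y-\Phi z)$. For $t\leq1$ it stays in a compact subset of $U$, so it exists on $[0,1]$ and reaches $\Phi^{-1}(y)$. This proves the inequality $\leq$, which extends to $\HH\times S$ by density and compactness.

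Conversely, under \eqref{e:subm}, minimizing $g(\Phi x)+\frac12\|x-z\|^2$ over the fiber $\Phi^{-1}(y)$ gives $g(y)+\|y-\Phi z\|^2/(2\gamma)$. Minimizing over $y$ yields the stated rule.
\end{proof}

\begin{remark}
The results relate to earlier work as follows.
\begin{enumerate}
\item For $f_0=0$, $r_i=0$ and $\gamma_i=1$, formula \eqref{e:prox} is that of a proximal comixture \cite{Comb,CC}. Proximal compositions and the proximal average \cite{BGLW} are also instances of \eqref{e:prox}. These formulas are known. Theorem~\ref{t:main} is the converse statement that no other coupling $\Psi$ admits an exact rule.
\item The sufficiency parts of Corollary~\ref{c:ex} are classical or elementary \cite{BC,CP07}. General expressions for $\prox_{O\triangleright g}$ are given in \cite{BR} in terms of an auxiliary minimization. By Corollary~\ref{c:ex}(i), it reduces to finitely many proximal steps on an arbitrary $g$ only when $O^*O=\mu\Id$. Corollary~\ref{c:ex}(ii)--(iii) extends the negative results of \cite{ABC,Yu} from particular formulas to all algorithms.
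\item Condition \eqref{e:subm} says that $\Phi/\sqrt\gamma$ is a submetry onto its range, a notion studied in metric geometry \cite{BG}. Theorem~\ref{t:chain}(ii) applies to surjective linear maps, to the eigenvalue map on symmetric matrices, and to the vector of norms of blocks of dimension at least two. The rules for tight frames, spectral functions and group norms thus come from a single condition, which is also necessary.
\end{enumerate}
\end{remark}

\begin{remark}
We finish with the scope of the classification.
\begin{enumerate}
\item Theorem~\ref{t:main} fails in dimension one, where $\prox_{g+\iota_{[a,b]}}=P_{[a,b]}\circ\prox_g$ for every test function $g$. Theorem~\ref{t:affine} has no restriction on the dimensions.
\item For nonquadratic $\Psi$, Theorem~\ref{t:main} has to request the value or the vector $y$, and not only $x$. Take $\HH=\RR$, $\YY=\YY_1=\RR^2$ and $\Psi(x,(s,t))=\iota_{[0,+\infty[}(x-s)+t^2/2$. The left-hand side of \eqref{e:normal} is $(\max\{s-z,0\}^2+t^2)/2$, so (iv) fails. Yet $\prox_Fz$ is the larger of $z$ and the first coordinate of $\prox_{g_1}(z,0)$.
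\item We have classified rules valid for general functions, each used once. Special classes, such as polyhedral functions, may admit further finite procedures. Operations that are not of the form \eqref{e:F}, such as the maximum of two unknown functions, are not covered.
\end{enumerate}
\end{remark}

\end{document}
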